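# Optimal Control in Diagonal Coefficients for Nonlinear Monotone Problems: A Short Proof of the Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kogut, Kupenko and Leugering gave first-order optimality conditions for a Dirichlet problem of $p$-Laplace type, $p>2$, controlled by a diagonal matrix of coefficients. Their proof relies on convergence in variable weighted spaces. We derive the conditions in one fixed Hilbert space, from a scalar inequality and the Riesz representation theorem. Their non-degeneracy hypothesis is needed only for the optimal state $y_0$, and their hypothesis of uniform bounds on the weights is not needed at all. The target is assumed to satisfy $|y_d|\le C(1+|y_0|)$. We correct two misprints in the original statement and show by examples that both corrections are necessary.

**Keywords.** Control in coefficients, degenerate elliptic equation, adjoint state, weighted Sobolev space.

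**Mathematics Subject Classification (2020).** 49K20, 35J70, 35J92.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, let $p>2$, and put $q=\frac p{p-1}$, so that $1<q<2$. Given $f\in W^{-1,q}(\Omega)$, $y_d\in L^p(\Omega)$ and a convex class $U_{ad}$ of uniformly positive and bounded diagonal matrices, we are concerned with the problem

$$\text{Minimize}\quad I(\mathcal U,y)=\int_\Omega|y-y_d|^p\,dx \tag{1}$$

over the pairs $(\mathcal U,y)\in U_{ad}\times W_0^{1,p}(\Omega)$ that satisfy

$$-\operatorname{div}\big(\mathcal U[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f\quad\text{in }\Omega. \tag{2}$$

Here $[\eta^{p-2}]=\operatorname{diag}\{|\eta_1|^{p-2},\dots,|\eta_N|^{p-2}\}$. The linearization of (2) degenerates where $y$ or one of its derivatives vanishes, so the usual argument by the implicit function theorem does not apply.

Kogut, Kupenko and Leugering [5] obtained an optimality system under a boundedness assumption on so-called quasi-adjoint states. Kupenko and Manzo [7] studied the related problem with a scalar coefficient in the $p$-Laplacian. For diagonal matrices, [6, Theorem 3.18] replaces the assumption of [5] by hypotheses on the weights generated by the states. Its proof, the only one known to us, places each quasi-adjoint state in a different weighted space. It therefore needs a theory of weak and strong convergence in variable spaces. Since smooth functions need not be dense among functions of finite weighted energy, it also needs an approximation result of Zhikov and Pastukhova to locate the limit.

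We prove that theorem, corrected as in Remark 2.2, under weaker hypotheses and using only the weighted space $H$ of the optimal pair. The point is that the monotonicity expression for (2) controls the $q$-th power of the Taylor remainder of the flux. When the control moves by $\theta$, a single energy estimate then shows that the state moves by $O(\theta)$ in $H$, and that the remainder is $O(\theta^{2/q})=o(\theta)$ in $L^q$. This is enough to differentiate the cost. We use no quasi-adjoint states, regularization, regularity theory or extraction of subsequences. The adjoint state is defined directly in $H$, so the density problem does not arise.

Several ingredients are borrowed. The space $H$, the embeddings (9) and the type of bound in (16) come from [6]; we reprove what we use. Studying difference quotients of states in a space weighted by the reference state is an idea we take from Casas and Fernández [3]; see also [2], which proceeds by regularization. Related linearizations appear in inverse problems: in [4] with respect to the coefficient of a regularized $p$-Laplacian, and in [9] with respect to boundary data for smooth coefficients. The bounds on the first two terms in (10) are classical [8] and underlie the quasi-norm method of [1]. What shortens the proof is including the third term in the same estimate.

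## 2. Problem setting

**The state equation.** Fix $0<\alpha\le\beta$ and consider measurable matrices

$$\mathcal U=\operatorname{diag}\{\delta_1,\dots,\delta_N\},\qquad \alpha\le\delta_i\le\beta\quad\text{a.e. in }\Omega. \tag{3}$$

Write $g(s)=|s|^{p-2}s$, $D_iv=\partial v/\partial x_i$ for $i\ge1$, $D_0v=v$ and $\delta_0=1$. All sums run over $i=0,\dots,N$. The weak form of (2) is

$$\sum_i\int_\Omega\delta_i\,g(D_iy)\,D_iv\,dx=\langle f,v\rangle\qquad\forall\,v\in W_0^{1,p}(\Omega). \tag{4}$$

This is the Euler equation of a continuous, strictly convex and coercive functional. Hence it has a unique solution $y(\mathcal U)\in W_0^{1,p}(\Omega)$.

**Optimal control problem.** Throughout, $U_{ad}$ is any nonempty convex set of matrices of the form (3). The class in [6, Theorem 3.18] is such a set: its further constraints are pointwise bounds on the entries and the requirement that the divergence of each column lie in a given convex set.

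The set of non-degenerate states is

$$\mathfrak M(\Omega)=\big\{y\in W_0^{1,p}(\Omega):\ |D_iy|^{2-p}\in L^1(\Omega),\ i=0,\dots,N\big\}.$$

In [6] the conditions for $i\ge1$ are written as $\mathcal U[(\nabla y)^{p-2}]\ge\zeta\,\mathrm{Id}$ for some $\zeta>0$ with $\zeta,\zeta^{-1}\in L^1(\Omega)$. The two forms are equivalent. In one direction compare diagonal entries, and in the other take $\zeta=\alpha\min_{i\ge1}|D_iy|^{p-2}$.

**Optimality conditions.** For an optimal pair $(\mathcal U_0,y_0)$, the optimality system consists of the state equation (4), the inequality

$$\int_\Omega\big((\mathcal U-\mathcal U_0)[(\nabla y_0)^{p-2}]\nabla y_0,\nabla\psi\big)_{\mathbb R^N}dx\ge0\qquad\forall\,\mathcal U\in U_{ad}, \tag{5}$$

and the adjoint equation

$$\begin{aligned}&(p-1)\int_\Omega\Big(\big([(\nabla y_0)^{p-2}]\,\mathcal U_0\nabla\psi,\nabla\varphi\big)_{\mathbb R^N}+|y_0|^{p-2}\psi\varphi\Big)dx\\&\qquad=-p\int_\Omega|y_0-y_d|^{p-2}(y_0-y_d)\,\varphi\,dx\qquad\forall\,\varphi\in C_0^\infty(\Omega).\end{aligned} \tag{6}$$

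Theorem 3.18 of [6], read with Remark 2.2 below, asserts that this system has a solution $\psi$ in the space $H^p_{\mathcal U_0,y_0}(\Omega)$ defined in Section 3. It assumes that

$$y_d\in L^\infty(\Omega),\qquad\text{or}\qquad y_d\in W_0^{1,p}(\Omega)\ \text{ and }\ |y_d|\le C|y_0|\ \text{ a.e.}, \tag{7}$$

together with two hypotheses.

- **(H2)** $y(\mathcal U)\in\mathfrak M(\Omega)$ for every $\mathcal U\in U_{ad}$.
- **(H3)** For all $(\mathcal U,y)\in U_{ad}\times\mathfrak M(\Omega)$, the weights $\delta_i|D_iy|^{p-2}$ lie between two fixed integrable functions $\zeta_*$ and $f_*$, where $\zeta_*$ dominates a prescribed weight with integrable reciprocal.

**Remark 2.1.** The set $\mathfrak M(\Omega)$ is invariant under $y\mapsto\lambda y$ for $\lambda\ne0$. Taken literally, (H3) therefore contradicts (H2), and the printed theorem holds vacuously. We do not exploit this. The argument of [6] applies (H3) only to states and their convex combinations, and in that restricted form it is a meaningful assumption. Our proof uses no form of (H3).

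**Remark 2.2.** Formulas (6) and (7) each correct a misprint in [6].

(a) The right-hand side of the adjoint equation is printed there as $p\int_\Omega|y_0-y_d|\varphi\,dx$. It has to be minus the derivative of the cost, as in (6).

(b) The inequality in (7) is printed as $y_d\le Cy_0$, although the proof of [6, Lemma 3.16] uses it to bound $|y_d|$.

With the restricted form of (H3), the statement is false if either misprint is kept. This is shown in Subsection 3.3, which is not needed for the proof.

## 3. The weighted Sobolev space and the adjoint state

Fix $\mathcal U_0=\operatorname{diag}\{a_1,\dots,a_N\}\in U_{ad}$ such that $y_0=y(\mathcal U_0)\in\mathfrak M(\Omega)$. Put $a_0=1$, $w_i=|D_iy_0|^{p-2}$ and

$$(u,v)_H=\sum_i\int_\Omega a_iw_i\,D_iu\,D_iv\,dx,\qquad\|v\|_H=(v,v)_H^{1/2}. \tag{8}$$

Since $w_i^{-1}\in L^1(\Omega)$ and $w_i\in L^{p/(p-2)}(\Omega)$, Hölder's inequality gives

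$$\|v\|_{W^{1,1}(\Omega)}\le C\|v\|_H,\qquad\|v\|_H\le C\|v\|_{W^{1,p}(\Omega)}. \tag{9}$$

The functions in $W_0^{1,1}(\Omega)$ with finite norm (8) form a Hilbert space. Indeed, a Cauchy sequence converges in $W_0^{1,1}(\Omega)$ by (9), and then in the norm (8) by Fatou's lemma. As in [6], let $H=H^p_{\mathcal U_0,y_0}(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in this space. By (9), $W_0^{1,p}(\Omega)$ is a dense subspace of $H$.

### 3.1. Linearization of the state equation

Denote the Taylor remainder of $g$ by

$$R(s,h)=g(s+h)-g(s)-(p-1)|s|^{p-2}h.$$

**Lemma 3.1.** *There is a constant $C_p$ such that, for all $s,h\in\mathbb R$,*

$$|s|^{p-2}h^2+|h|^p+|R(s,h)|^q\le C_p\,\big(g(s+h)-g(s)\big)h. \tag{10}$$

*Proof.* Since $(p-1)q=p$, replacing $(s,h)$ by $(\lambda s,\lambda h)$ multiplies both sides by $|\lambda|^p$. So we may assume that $s=0$ or $s=1$, and that $h\ne0$. For $s=0$ the inequality reads $2|h|^p\le C_p|h|^p$.

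For $s=1$, the quotient

$$\frac{h^2+|h|^p+|R(1,h)|^q}{(g(1+h)-1)\,h}$$

has a positive denominator and is continuous for $h\ne0$. It tends to $\frac1{p-1}$ as $h\to0$, because $R(1,h)=O(h^2)$, and it tends to $2$ as $|h|\to\infty$. Hence it is bounded. □

Now fix $\mathcal U\in U_{ad}$, and write $\mathcal U-\mathcal U_0=\operatorname{diag}\{b_1,\dots,b_N\}$ and $b_0=0$. Since $|b_i|\le\frac\beta\alpha a_i$, the bilinear form

$$B(u,v)=\sum_i\int_\Omega b_iw_i\,D_iu\,D_iv\,dx$$

is bounded on $H\times H$. The integral in (5) equals $B(y_0,\psi)$.

For $0<\theta\le1$ set

$$\mathcal U_\theta=\mathcal U_0+\theta(\mathcal U-\mathcal U_0)\in U_{ad},\qquad y_\theta=y(\mathcal U_\theta),\qquad h_\theta=y_\theta-y_0,$$

and let $R_{i,\theta}=R(D_iy_0,D_ih_\theta)$. From now on, constants do not depend on $\theta$. Subtracting the equations (4) for $y_\theta$ and $y_0$ gives, for all $v\in W_0^{1,p}(\Omega)$,

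$$\sum_i\int_\Omega(a_i+\theta b_i)\big(g(D_iy_\theta)-g(D_iy_0)\big)D_iv\,dx=-\theta B(y_0,v). \tag{11}$$

**Proposition 3.2.** *We have*

$$E_\theta:=\|h_\theta\|_H^2+\|h_\theta\|_{L^p(\Omega)}^p+\sum_i\|R_{i,\theta}\|_{L^q(\Omega)}^q\le C\theta^2, \tag{12}$$

*and, for every $v\in H$,*

$$\lim_{\theta\to0}\,(p-1)\big(\theta^{-1}h_\theta,v\big)_H=-B(y_0,v). \tag{13}$$

*Proof.* Take $v=h_\theta$ in (11). Since $a_i+\theta b_i\ge\min\{\alpha,1\}$, Lemma 3.1 shows that $E_\theta$ is finite and

$$E_\theta\le C\theta\,|B(y_0,h_\theta)|\le C\theta\,\|h_\theta\|_H\le C\theta\,E_\theta^{1/2}.$$

This proves (12).

Next let $v\in W_0^{1,p}(\Omega)$, and substitute $g(D_iy_\theta)-g(D_iy_0)=(p-1)w_iD_ih_\theta+R_{i,\theta}$ into (11):

$$\begin{aligned}&(p-1)(h_\theta,v)_H+\theta B(y_0,v)\\&\qquad=-(p-1)\theta B(h_\theta,v)-\sum_i\int_\Omega(a_i+\theta b_i)R_{i,\theta}\,D_iv\,dx.\end{aligned} \tag{14}$$

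By (12) and Hölder's inequality, the right-hand side is $O(\theta^2)+O(\theta^{2/q})$. This is $o(\theta)$ because $q<2$. Thus (13) holds on a dense subspace of $H$. Since $\theta^{-1}h_\theta$ is bounded in $H$ by (12), it holds on all of $H$. □

### 3.2. Proof of the optimality conditions

In place of (7) we assume only that

$$|y_d|\le C(1+|y_0|)\quad\text{a.e. in }\Omega, \tag{15}$$

which follows from either alternative in (7). Put $e=y_0-y_d$. Then $|e|^{p-1}\le C(1+w_0|y_0|)$, so the Cauchy–Schwarz inequality and (9) give

$$\int_\Omega|e|^{p-1}|v|\,dx\le C\big(\|v\|_{L^1(\Omega)}+\|y_0\|_H\|v\|_H\big)\le C\|v\|_H\qquad\forall\,v\in H. \tag{16}$$

**Lemma 3.3.** *If (15) holds, then, as $\theta\to0$,*

$$I(\mathcal U_\theta,y_\theta)-I(\mathcal U_0,y_0)=p\int_\Omega g(e)\,h_\theta\,dx+o(\theta).$$

*Proof.* By Taylor's formula,

$$\big|\,|e+h_\theta|^p-|e|^p-p\,g(e)h_\theta\big|\le C\big(|e|^{p-2}h_\theta^2+|h_\theta|^p\big).$$

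The integral of $|h_\theta|^p$ is $O(\theta^2)$ by (12). For the other term, Hölder's inequality, (16) and (12) give

$$\begin{aligned}\int_\Omega|e|^{p-2}h_\theta^2\,dx&\le\Big(\int_\Omega|e|^{p-1}|h_\theta|\,dx\Big)^{\frac{p-2}{p-1}}\Big(\int_\Omega|h_\theta|^p\,dx\Big)^{\frac1{p-1}}\\&\le C\,\theta^{\frac{p-2}{p-1}}\,\theta^{\frac2{p-1}}=C\theta^q.\end{aligned}$$

This is $o(\theta)$ because $q>1$. □

**Theorem 3.4.** *Let $p>2$ and $f\in W^{-1,q}(\Omega)$, and let $U_{ad}$ be a nonempty convex set of matrices of the form (3). Let $(\mathcal U_0,y_0)$ be an optimal pair for (1)–(2). Assume that $y_0\in\mathfrak M(\Omega)$ and that $y_d$ satisfies (15). Then (6) has a unique solution $\psi\in H^p_{\mathcal U_0,y_0}(\Omega)$, and this solution satisfies (5).*

*In particular, the optimality system (4)–(6) holds under (H2) and (7), without (H3).*

*Proof.* By (16) and the Riesz representation theorem, there is a unique $\psi\in H$ such that

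$$(p-1)(\psi,v)_H=-p\int_\Omega g(e)\,v\,dx\qquad\forall\,v\in H. \tag{17}$$

Since $C_0^\infty(\Omega)$ is dense in $H$, (17) is equivalent to (6).

Let $\mathcal U\in U_{ad}$. Using in turn optimality, Lemma 3.3, equation (17) with $v=h_\theta$, and (13) with $v=\psi$, we obtain

$$\begin{aligned}0\le I(\mathcal U_\theta,y_\theta)-I(\mathcal U_0,y_0)&=p\int_\Omega g(e)\,h_\theta\,dx+o(\theta)\\&=-(p-1)(h_\theta,\psi)_H+o(\theta)\\&=\theta B(y_0,\psi)+o(\theta).\end{aligned}$$

Hence $B(y_0,\psi)\ge0$, which is (5). □

**Remark 3.5.** Assumption (15) entered only through (16). Since $H\subset W_0^{1,1}(\Omega)\subset L^{N/(N-1)}(\Omega)$, estimate (16) also holds whenever $y_d\in L^{N(p-1)}(\Omega)$. By the Sobolev embedding theorem, (15) can therefore be dropped if $y_d\in W_0^{1,p}(\Omega)$ and $N\le p+q$. This includes all dimensions $N\le4$.

### 3.3. Necessity of the two corrections

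In both examples $p=\frac52$, the class $U_{ad}$ is of the type used in [6], and (H2) and the restricted form of (H3) hold.

**Example 3.6 (the adjoint equation).** Let $\Omega=(-1,1)$, $f=1$ and $y_d=0$, and let $U_{ad}$ consist of the constants $\delta\in[1,2]$. Each state $y$ is even by uniqueness and satisfies $0\le y\le1$ by comparison. Moreover,

$$\delta\,g(y'(x))=-\int_0^x\big(1-g(y)\big)\,dt.$$

This gives first $|y'|\le|x|^{2/3}$ and $y\le\frac35$, and then, with $c>0$ independent of $\delta$,

$$c|x|^{2/3}\le-y'(x)\operatorname{sgn}x\le|x|^{2/3},\qquad c(1-|x|)\le y(x)\le1-|x|.$$

These bounds pass to convex combinations. So the hypotheses hold, with $f_*$ constant and $\zeta_*$ a multiple of $|x|^{1/3}(1-|x|)^{1/2}$.

Let $y_0$ be the state for $\mathcal U_0=2$. For every $\delta\in[1,2]$,

$$-\delta\big(g(y_0')\big)'+g(y_0)=\tfrac\delta2\big(1-g(y_0)\big)+g(y_0)\le1.$$

By comparison, $0\le y_0\le y$ for every state $y$, so $(\mathcal U_0,y_0)$ is optimal.

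Let $\psi\in H$ solve the adjoint equation as printed in [6], that is, $(p-1)(\psi,v)_H=p\int_\Omega y_0v\,dx$ for all $v\in H$. Then $\psi\ne0$, and $\psi$ minimizes $\frac{p-1}2\|v\|_H^2-p\int_\Omega y_0v\,dx$. If $v_n\in C_0^\infty(\Omega)$ tend to $\psi$ in $H$, then $|v_n|$ is also a minimizing sequence and so also tends to $\psi$. Thus $\psi\ge0$. By density we may test (4) with $\psi$, which gives

$$2\int_\Omega g(y_0')\,\psi'\,dx=\int_\Omega\big(1-g(y_0)\big)\psi\,dx>0.$$

Hence (5) fails for $\mathcal U=1$.

**Example 3.7 (the condition on the target).** Let $\Omega$ be the unit ball of $\mathbb R^{33}$ and $U_{ad}=\{\mathrm{Id}\}$. Choose $f$ so that the only state is $y_0=1-|x|^2$. The weights $w_i$ are bounded and have integrable reciprocals, so the hypotheses hold. The target $y_d=1-|x|^{-12}$ belongs to $W_0^{1,p}(\Omega)$ because $13p<33$, and it satisfies the one-sided condition $y_d\le y_0$.

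Take a non-zero $\varphi\in C_0^\infty(\Omega)$ with $\varphi\ge0$, and put $\varphi_\varepsilon(x)=\varphi(x/\varepsilon)$. For small $\varepsilon>0$,

$$\|\varphi_\varepsilon\|_H\le C\varepsilon^{31/2},\qquad\int_\Omega g(y_0-y_d)\,\varphi_\varepsilon\,dx\ge c\,\varepsilon^{33-18}=c\,\varepsilon^{15}.$$

The right-hand side of (6) is therefore unbounded with respect to $\|\cdot\|_H$, and (6) has no solution in $H$.
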